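\documentclass[12pt]{amsart}
\usepackage{a4wide,amsmath,amssymb}
\allowdisplaybreaks

\let\pa\partial
\let\na\nabla
\let\eps\varepsilon
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Prob}{{\mathbb P}}
\newcommand{\dd}{{\rm d}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title[Random walkers guided by rough chemical cues]{Sharp uniqueness thresholds for random walkers \\ guided by rough chemical cues}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The stochastic walker model of Geltner and J\"ungel for the guidance of growth cones is analyzed for initial concentrations in $L^p(\R^d)$, $1\le p<\infty$. The coefficients are bounded and Lipschitz continuous, and the sources are mollified. It is proved that a unique strong solution exists from almost every starting point, for all such data and coefficients, if and only if $p>d-1$. For chemotactic weights that do not depend on the concentrations, the sharp condition is $2p+1/(p+1)>d$. At and below each threshold, weights and nonnegative concentrations of arbitrarily small norm are constructed for which strong solutions with different laws emanate from every point. In particular, square-integrable data guarantee uniqueness from almost every point exactly when $d\le 2$ in the first case and $d\le 4$ in the second. The exceptional null set cannot be removed in any dimension.
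\end{abstract}

\maketitle

\section{Introduction}

A growing neurite is steered by its tip, the growth cone, which responds to the gradients of attractive and repulsive chemicals. Some of these cues are released by the neurons while the network forms, and others are present from the start. In this paper, we determine how much integrability of the initial cues is needed for the starting points and the noise to fix the resulting wiring.

We work with the model of Geltner and J\"ungel \cite{GeJu25}, which builds on \cite{SeBe00}. The walkers $X_1,\ldots,X_m$ and the concentrations $c=(c_1,\ldots,c_n)$ satisfy
\begin{align}
  & \dd X_j = \sum_{k=1}^n b_{jk}\big(c(X_j,t),t\big)\na c_k(X_j,t)\dd t
  + \sigma_j\dd W_j, \label{1.X} \\
  & \pa_t c_i - D_i\Delta c_i + \lambda_i c_i
  = \sum_{j=1}^m a_{ij}\big(c(X_j,t),t\big)\eta(x-X_j(t))
  \quad\mbox{in }\R^d,\ t>0, \label{1.c} \\
  & X_j(0)=X_j^0, \quad c_i(0)=c_i^0, \quad j=1,\ldots,m,\ i=1,\ldots,n. \label{1.ic}
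\end{align}
Here, $W_j$ are Brownian motions in $\R^d$, $\eta$ is a mollifier, and the emission rates $a_{ij}$ and weights $b_{jk}$ are bounded and Lipschitz continuous.

Existence and uniqueness are stated in \cite[Theorem 1]{GeJu25} for $c^0\in L^2(\R^d)$ and any $d$. The underlying Lipschitz estimates \cite[Lemmas 5 and 6]{GeJu25} treat the emitted chemical but omit the free evolution of $c^0$. This is harmless if $c^0$ has two bounded derivatives. For $c^0\in L^p(\R^d)$, the Lipschitz constant of the drift need not be integrable at $t=0$, and we show that the uniqueness statement is false for $L^2$ data in every dimension. The example for this is simple and concerns one starting point. The main question is what remains true for almost every starting point.

The answer involves two thresholds. For general weights, the critical exponent is $p=d-1$. For weights that do not depend on $c$, as in all simulations of \cite{GeJu25}, it is
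\begin{align}\label{1.pd}
  p_d = \frac{d-2+\sqrt{d^2+4d-4}}{4}, \quad\mbox{the nonnegative root of}\quad
  2p+\frac{1}{p+1}=d.
\end{align}
We have $p_1,p_2<1$, $p_3\approx1.28$, $p_4\approx1.82$, and $p_5\approx2.35$. Let $1\le p<\infty$. Above the threshold, there is a unique strong solution whenever the walkers start from Lebesgue points of $c^0$. At and below the threshold, uniqueness can fail at all starting points at once. More precisely, for suitable weights and any finite set of targets, we construct one small datum such that every point is joined to each target, with high probability, by a strong solution. Thus, for $L^2$ data, the almost-everywhere version of \cite[Theorem 1]{GeJu25} holds if and only if $d\le2$. For weights independent of $c$, it holds if and only if $d\le4$.

Related particle systems arise as approximations of the Keller--Segel equations. Mollified sources were studied in \cite{BuFa17}. For point sources in the plane without self-interaction, weak existence was proved in \cite{FoTo22} for $c^0\in L^p(\R^2)$, $p>2$, and small sensitivity. The theory of singular drifts \cite{KrRo05,RoZh21} does not cover our setting: the scale-invariant norm of $c^0$ is the $L^\infty$ norm, so every $p<\infty$ is supercritical. The theories of \cite{ChJa18,Fig08} for rough drifts rely on bounds for the divergence or for the laws of the solutions, and we assume neither. Nonuniqueness from a single point for supercritical drifts was shown in \cite{GaGe25}. The closest negative result is due to L\"u and R\"ockner \cite{LuRo25}, who construct divergence-free drifts in $C_tL^p_x$, $p<d$, without uniqueness in law. Drifts with a unique weak solution but no strong solution are given in \cite{HeRo26,LuZh26}, and nonuniqueness on large sets for ordinary differential equations is proved in \cite{BCD21,Kum24}. In these examples, the time dependence of the drift can be designed, whereas here it is dictated by the heat equation. To our knowledge, both thresholds are new.

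The positive result is proved in Section \ref{sec.ex}. The counterexamples at the two critical exponents are constructed in Section \ref{sec.non}. Section \ref{sec.null} shows that exceptional starting points occur for every $d$ and every finite $p$.

\section{Existence and uniqueness above the thresholds}\label{sec.ex}

A \emph{solution} is a continuous adapted process $X$ on $[0,T]$ with $X(0)=X^0$ such that \eqref{1.X} holds on every interval $[s,t]\subset(0,T]$, where $c$ is given by the Duhamel formula \eqref{2.duh} below. Then $c$ solves \eqref{1.c} classically for $t>0$. The solution is \emph{strong} if it is adapted to the completed filtration of $(X^0,W)$. It has \emph{integrable drift} if the drift in \eqref{1.X} belongs to $L^1(0,T)$ almost surely. We call $x$ a Lebesgue point of $c^0$ if $r^{-d}\int_{B(x,r)}|c^0-c^0(x)|^p\dd y\to0$ as $r\to0$. Almost every point has this property.

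\begin{theorem}[Existence and uniqueness]\label{thm.ex}
Suppose that
\begin{itemize}
\item[\rm (A1)] the numbers $\sigma_j$, $D_i$, $\lambda_i$, $T$ are positive, and the $W_j$ are $(\mathcal F_t)$-Brownian motions;
\item[\rm (A2)] $c^0\in L^p(\R^d;\R^n)$ with $1\le p<\infty$, and each $X_j^0$ is $\mathcal F_0$-measurable and almost surely a Lebesgue point of $c^0$;
\item[\rm (A3)] $a_{ij}$ and $b_{jk}$ are bounded and Lipschitz continuous on $\R^n\times[0,T]$;
\item[\rm (A4)] $\eta\in C^{0,1}(\R^d)\cap L^1(\R^d)$.
\end{itemize}
Assume further that {\rm (i)} $p>d-1$, or {\rm (ii)} $p>p_d$ and the $b_{jk}$ do not depend on $c$. Then \eqref{1.X}--\eqref{1.ic} has a strong solution with integrable drift, and every solution coincides with it almost surely.
\end{theorem}

The proof rests on the following observation. In a parabolic region $|x-X_j^0|\le R\sqrt t$ above a Lebesgue point, the Lipschitz constant of the drift is $o(1/t)$. This suffices for uniqueness, as in Nagumo's criterion for ordinary differential equations. The difficulty is to exclude solutions that leave $X_j^0$ much faster than $\sqrt t$. In parabolic units, we show that a displacement $N$ in unit time requires $\int|c^0|^p$ to be at least of order $N^q$, where
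\begin{align}\label{2.q}
  q=p+1\quad\mbox{in case (i)}, \qquad q=2p+\frac{1}{p+1}\quad\mbox{in case (ii)}.
\end{align}
A ball of radius $N$ around a Lebesgue point supplies only $O(N^d)$, and our hypothesis says that $q>d$.

We begin with some preparations. The quantity $\sup_{r>0}r^{-d}\int_{B(X_j^0,r)}|c^0|^p\dd y$ is almost surely finite. By conditioning on events in $\mathcal F_0$, we may assume that it is bounded by a constant. The generic constant $C$ may depend on this bound and on the data.

Let $\Phi_i$ be the fundamental solution of $\pa_t-D_i\Delta+\lambda_i$. Given a continuous path $X$, we write $c=h+v$, where $h_i(t)=\Phi_i(t)*c_i^0$ and
\begin{align}\label{2.duh}
  v_i(x,t)=\sum_{j=1}^m\int_0^t a_{ij}\big((h+v)(X_j(r),r),r\big)
  \big(\Phi_i(t-r)*\eta\big)(x-X_j(r))\dd r.
\end{align}
As in \cite[Lemma 4]{GeJu25}, the contraction principle gives a unique bounded continuous solution $v$. Since $\eta$ is bounded and Lipschitz continuous, we have $\|\Phi_i(t)*\eta\|_{W^{1,\infty}}\le C$ and $\|\na^2\Phi_i(t)*\eta\|_{L^\infty}\le Ct^{-1/2}$. Hence,
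\begin{align}\label{2.v}
  \|v(t)\|_{W^{1,\infty}}\le Ct, \quad \|\na^2v(t)\|_{L^\infty}\le C.
\end{align}

\begin{lemma}\label{lem.stab}
Let $s>0$, and let $X$, $\bar X$ be continuous paths on $[0,T]$ that satisfy \eqref{1.X} on $[s,T]$ with the same noise. Let $\Gamma(t)$ be the maximum of $1+|\na h(\cdot,t)|^2+|\na^2h(\cdot,t)|$ over the segments $[X_j(t),\bar X_j(t)]$, $j=1,\ldots,m$. Then, for $s\le t\le T$,
\begin{align*}
  Z(t)&:=\sup_{[s,t]}|X-\bar X|+\|v(t)-\bar v(t)\|_{W^{1,\infty}} \\
  &\le C\big(|X(s)-\bar X(s)|+s\big)\exp\bigg(C\int_s^T\Gamma\dd r\bigg).
\end{align*}
\end{lemma}

\begin{proof}
By \eqref{2.v}, at each time in $[s,T]$,
\begin{align*}
  |c(X_j)-\bar c(\bar X_j)|\le C\Gamma^{1/2}Z, \quad
  |\na c(X_j)|\le C\Gamma^{1/2}, \quad
  |\na c(X_j)-\na\bar c(\bar X_j)|\le C\Gamma Z.
\end{align*}
Thus the drifts differ by at most $C\Gamma Z$. Splitting the integral in \eqref{2.duh} at $r=s$ gives
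\begin{align}\label{2.vv}
  \|v(t)-\bar v(t)\|_{W^{1,\infty}}\le Cs+C\sup_{[s,t]}|X-\bar X|+C\int_s^t\Gamma Z\dd r.
\end{align}
Therefore $Z(t)\le C(|X(s)-\bar X(s)|+s)+C\int_s^t\Gamma Z\dd r$, and Gronwall's lemma applies.
\end{proof}

Inequality \eqref{2.vv} holds for arbitrary continuous paths, and the term $Cs$ is absent if they agree on $[0,s]$. Moreover, $\Gamma$ is bounded on $[s,T]$. Once the path is prescribed on $[0,s]$, the drift on $[s,T]$ is thus a bounded, nonanticipating Lipschitz functional of the path. Set $t_l=2^{-l}T$. Picard iteration yields a unique process $X^{(l)}$ with $X_j^{(l)}=X_j^0+\sigma_jW_j$ on $[0,t_l]$ that satisfies \eqref{1.X} on $[t_l,T]$. It is adapted to $(X^0,W)$. We call a process \emph{admissible} if it is a solution or one of the $X^{(l)}$. The next lemma is the key estimate.

\begin{lemma}\label{lem.step}
Fix $\theta\in(d/q,1)$. For every admissible $X$, every $j$, and every $l\ge1$,
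\begin{align*}
  \sup_{t_l\le t\le2t_l}|X_j(t)-X_j(t_l)|
  \le t_l^{(1-\theta)/2}|X_j(t_l)-X_j^0|^\theta+t_l^{1/2}\Xi_l,
\end{align*}
where each moment of $\Xi_l\ge0$ is bounded uniformly in $X$, $j$, and $l$.
\end{lemma}

\begin{proof}
If the drift is switched off on $[t_l,2t_l]$, the claim is clear. Otherwise, we proceed in four steps.

{\em Step 1: Rescaling.} For $1\le s\le2$, set
\begin{align*}
  Y(s)&=t_l^{-1/2}(X_j(t_ls)-X_j^0), \quad
  \tilde h(y,s)=h(X_j^0+t_l^{1/2}y,t_ls), \\
  H(y)&=1+\int_{\R^d}e^{-|z|}\big|c^0\big(X_j^0+t_l^{1/2}(y+z)\big)\big|\dd z.
\end{align*}
Then $\dd Y=(\sum_kb_{jk}\na\tilde h_k+e)\dd s+\sigma_j\dd B$, where $B$ is a Brownian motion and $|e|\le C$ by \eqref{2.v}. The rescaled heat kernels and their derivatives are bounded by $Ce^{-|z|}$. This and Jensen's inequality give
\begin{align}\label{2.H}
  |\tilde h|+|\na\tilde h|+|\na^2\tilde h|+|\pa_s\tilde h|\le CH, \qquad
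  \int_{B(0,R)}H^p\dd y\le CR^d\quad\mbox{for }R\ge1.
\end{align}
Furthermore, $H(y)\le e^{|y-y'|}H(y')$. In particular, $H(y)\le C(1+|y|)^{d/p}$.

For an integer $N\ge1$, consider the event
\begin{align*}
  A_N=\Big\{|Y(1)|\le N^{1/\theta},\ \sup_{[1,2]}|Y-Y(1)|\ge N\Big\}.
\end{align*}
We claim that $\Prob(A_N)\le Ce^{-N/C}$, and it suffices to prove this for large $N$. Let $H_i$ be the maximum of $H$ on the shell $i-1\le|y-Y(1)|\le i$. The unit balls around the maximum points have bounded overlap, so on $\{|Y(1)|\le N^{1/\theta}\}$,
\begin{align}\label{2.Q}
  \sum_{i=1}^NH_i^p\le Q:=CN^{d/\theta}=o(N^q).
\end{align}
The \emph{crossing interval} of a shell, or of a block of consecutive shells, ends at the first visit of $Y$ to the outer sphere and begins at the last earlier visit to the inner sphere. Nonoverlapping blocks have nonoverlapping crossing intervals.

{\em Step 2: Case (i).} Outside an event of probability $Ce^{-N/C}$, the oscillation of $\sigma_jB$ is at most $1/2$ on every subinterval of $[1,2]$ of length $2/N$. On $A_N$, at least $N/2$ of the first $N$ shells are crossed within time $2/N$. The drift in shell $i$ is bounded by $CH_i$, so $1/2\le CH_i/N$ for these shells. Hence $Q\ge N^{p+1}/C$, which contradicts \eqref{2.Q} for large $N$.

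{\em Step 3: Case (ii).} Now the drift is $\na\phi+e$, where $\phi=\sum_kb_{jk}(t_ls)\tilde h_k$ satisfies the first bound in \eqref{2.H}. By It\^o's formula, for $s<s'$,
\begin{align}\label{2.ito}
  \int_s^{s'}|\na\phi|^2\dd r&=\phi(Y(s'),s')-\phi(Y(s),s) \\
  &\phantom{xx}-\int_s^{s'}\Big(\pa_r\phi+e\cdot\na\phi+\frac{\sigma_j^2}{2}\Delta\phi\Big)\dd r
  -\sigma_j\int_s^{s'}\na\phi\cdot\dd B. \nonumber
\end{align}
We work on the $\mathcal F_{t_l}$-measurable event $\{|Y(1)|\le N^{1/\theta}\}$ and stop when $|Y-Y(1)|=N$. Then $\int\na\phi\cdot\dd B$ is a time change of a scalar Brownian motion $\beta$, with total clock at most $CQ^{2/p}$. For each integer $\nu\ge0$, the probability that $\sigma_j|\beta(u)-\beta(\nu)|>(u-\nu)/2+N/3$ for some $u\ge\nu$ is at most $2\exp(-N/(3\sigma_j^2))$. We sum over $\nu\le CQ^{2/p}$. Outside an event of probability $Ce^{-N/C}$, we obtain
\begin{align}\label{2.mart}
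  \sigma_j\bigg|\int_s^{s'}\na\phi\cdot\dd B\bigg|\le\frac12\int_s^{s'}|\na\phi|^2\dd r+N
\end{align}
simultaneously for all $s<s'$ up to the stopping time.

Set $k=\lfloor N^{1/(p+1)}\rfloor$ and $L=\lfloor N/(3k)\rfloor\ge\sqrt N/4$. Discarding another event of probability $Ce^{-N/C}$, we may assume that $\sigma_jB$ oscillates by at most $L/2$ on $[1,2]$. Group the first $3kL$ shells into $k$ blocks of $3L$ shells. On $A_N$, some block is crossed within time $3/k$ and satisfies $\sum H_i^p\le3Q/k$, because each condition fails for at most $k/3$ blocks. The inner third and the outer third of this block each contain a shell with $H_i^p\le3Q/(kL)$. Let $s<s'$ be the first visits to these two shells in the crossing interval.

We have $|Y(s')-Y(s)|\ge L$, and hence $\int_s^{s'}|\na\phi|\dd r\ge L/3$. Between $s$ and $s'$, the path stays in the block, where $H^p\le3Q/k$. The Cauchy--Schwarz inequality, \eqref{2.ito}, and \eqref{2.mart} yield
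\begin{align}\label{2.balance}
  \frac{kL^2}{27}\le\int_s^{s'}|\na\phi|^2\dd r
  \le C\Big(\frac{Q}{kL}\Big)^{1/p}+\frac Ck\Big(\frac Qk\Big)^{1/p}+2N.
\end{align}
Both $kL$ and $k^{p+1}$ are comparable to $N$. The left-hand side is comparable to $N^{2-1/(p+1)}\ge N^{3/2}$, so it absorbs the term $2N$. It follows that $N^{2-1/(p+1)}\le C(Q/N)^{1/p}$, that is, $Q\ge N^q/C$. This again contradicts \eqref{2.Q}, and the claim is proved.

{\em Step 4: Conclusion.} Let $\Xi_l=1+\max\{N:A_N\mbox{ occurs}\}$, with $\max\emptyset=0$. Its moments are uniformly bounded. If $N=\lfloor\sup|Y-Y(1)|\rfloor\ge1$, then either $A_N$ occurs or $N<|Y(1)|^\theta$. Thus $\sup|Y-Y(1)|\le|Y(1)|^\theta+\Xi_l$.
\end{proof}

\begin{lemma}\label{lem.cone}
Each moment of $R(t)=t^{-1/2}\max_j\sup_{[0,t]}|X_j-X_j^0|$ is bounded uniformly in $t\in(0,T]$ and in the admissible process $X$.
\end{lemma}

\begin{proof}
Let $r_l=\sup_{[0,t_l]}|X_j-X_j^0|$. Lemma \ref{lem.step} gives $r_{l-1}\le r_l+t_l^{(1-\theta)/2}r_l^\theta+t_l^{1/2}\Xi_l$. The function $r\mapsto r^{1-\theta}$ is subadditive, and concavity implies that $(r+ar^\theta)^{1-\theta}\le r^{1-\theta}+a$ for $a,r\ge0$. Hence,
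\begin{align*}
  r_{l-1}^{1-\theta}\le r_l^{1-\theta}+t_l^{(1-\theta)/2}(1+\Xi_l^{1-\theta}).
\end{align*}
Since $X$ is continuous, $r_l\to0$ as $l\to\infty$. Summation gives
\begin{align*}
  (t_l^{-1/2}r_l)^{1-\theta}\le\sum_{i\ge1}2^{-i(1-\theta)/2}(1+\Xi_{l+i}^{1-\theta}).
\end{align*}
Minkowski's inequality proves the claim for $t=t_l$, and monotonicity of the supremum extends it to all $t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.ex}]
Define
\begin{align*}
  \omega(t,R)=t\max_j\sup_{|x-X_j^0|\le R\sqrt t}\big(|\na h(x,t)|^2+|\na^2h(x,t)|\big).
\end{align*}
By \eqref{2.H}, $\omega(t,R)\le C(1+R)^{2d/p}$. The kernels $\na\Phi_i$ and $\na^2\Phi_i$ have zero mean, so for $|x-X_j^0|\le R\sqrt t$,
\begin{align*}
  \sqrt t|\na h(x,t)|+t|\na^2h(x,t)|\le C(R)\int_{\R^d}e^{-|z|}\big|c^0(X_j^0+\sqrt tz)-c^0(X_j^0)\big|\dd z.
\end{align*}
The right-hand side tends to zero at a Lebesgue point. Thus $\omega(t,R)\to0$ almost surely as $t\to0$, for each fixed $R$.

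Let $X$, $\bar X$ be admissible, and let $R(t)$ now be the larger of the two quantities from Lemma \ref{lem.cone}. For every $R_0\ge1$,
\begin{align*}
  \E\,\omega(t,R(t))\le\E\,\omega(t,R_0)+C\E\big[(1+R(t))^{2d/p};R(t)>R_0\big]
  \le\E\,\omega(t,R_0)+\frac{C}{R_0}.
\end{align*}
Hence $\E\,\omega(t,R(t))$ is bounded and tends to zero as $t\to0$, uniformly in $X$ and $\bar X$. Since $\Gamma(t)\le1+\omega(t,R(t))/t$, we infer that $\E\int_s^T\Gamma\dd t=o(\log(1/s))$. With probability tending to one as $s\to0$, the exponential in Lemma \ref{lem.stab} is therefore at most $s^{-1/4}$, and $R(s)\le s^{-1/8}$. If both processes satisfy \eqref{1.X} on $[s,T]$, then on this event
\begin{align*}
  \sup_{0\le t\le T}\big(|X(t)-\bar X(t)|+\|v(t)-\bar v(t)\|_{W^{1,\infty}}\big)\le Cs^{1/8}.
\end{align*}
For $t\le s$, we have used \eqref{2.v} and the bound on $R(s)$.

Applied to two solutions, this estimate proves uniqueness. Applied to the approximations, it shows that $(X^{(l)},v^{(l)})$ is a Cauchy sequence in probability. The limit is adapted to $(X^0,W)$, satisfies \eqref{2.duh} by dominated convergence, and solves \eqref{1.X} on every $[s,t]\subset(0,T]$. Its drift is bounded by $Ct^{-1/2}(1+R(t))^{d/p}$, which is integrable by Lemma \ref{lem.cone}.
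\end{proof}

\section{Nonuniqueness at the thresholds}\label{sec.non}

We now show that neither condition in Theorem \ref{thm.ex} can be relaxed, even to equality. One walker suffices. Let $\chi(s)=\max\{-1,\min\{1,s\}\}$.

\begin{theorem}[Nonuniqueness from every point]\label{thm.non}
Let $m=1$, $a_{i1}=0$, $D_i=1$, $\lambda_i=\lambda>0$, $\sigma_1=\sigma>0$, and $T>0$. Consider one of the following cases:
\begin{itemize}
\item[\rm (i)] $d\ge2$, $p=d-1$, $n=6$, and
\begin{align*}
  (b_{1k})_k=\big(1,\,-1,\,-\chi(c_5-c_6),\,\chi(c_5-c_6),\,\chi(c_3-c_4),\,-\chi(c_3-c_4)\big);
\end{align*}
\item[\rm (ii)] $d\ge3$, $p=p_d$, $n=2$, and $(b_{11},b_{12})=(1,-1)$.
\end{itemize}
For every finite nonempty set $S\subset\R^d$ and every $\eps>0$, there exist $0<t_0\le\min\{\eps,T\}$ and a nonnegative datum $c^0$ with $\|c^0\|_{L^1}+\|c^0\|_{L^p}\le\eps$ such that the following holds. For every $x^0\in\R^d$ and every $z\in S$, system \eqref{1.X}--\eqref{1.ic} has a strong solution with integrable drift satisfying
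\begin{align*}
  X(0)=x^0, \quad \Prob(|X(t_0)-z|\le\eps)\ge1-\eps.
\end{align*}
\end{theorem}

For small $\eps$, different targets give solutions with different laws. By interpolation, the same datum serves for all exponents between $1$ and $p$.

Let $u=(u_0,u_1,u_2)$ solve $\pa_tu=\Delta u$, and let $c^0_{2l+1}$ and $c^0_{2l+2}$ be the positive and negative parts of $u_l(0)$. With $\mu(t)=e^{-\lambda t}$, equation \eqref{1.X} becomes
\begin{align}\label{3.X}
  \dd X=\mu\big(\na u_0+\chi(\mu u_1)\na u_2-\chi(\mu u_2)\na u_1\big)(X,t)\dd t+\sigma\dd W.
\end{align}
Case (ii) corresponds to $u_1=u_2=0$.

The plan is as follows. We first construct a solution of the heat equation that carries the walker along a thin tube of length $r$, at a cost $\|u(0)\|_{L^p}^p\le Cr^d$ independent of the width. Very thin tubes act at very early times and then fade, so infinitely many of them can be used in succession. Since $p<d$, subdividing a segment makes its cost arbitrarily small. We can therefore afford a tree of tubes whose branches accumulate at every point. The use of infinitely many stages accumulating at one time goes back to \cite{Aiz78,Dep03}, and thin tubes were used to gain integrability in \cite{MoSz18}.

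In case (i), a rotating pair of cues produces a steady drift along the tube. In case (ii), the drift is a gradient, and a monotone ramp would be too expensive. We use a sawtooth instead. At each tooth, the walker waits in a narrow ridge, whose height decreases rapidly by transverse diffusion, until the way to the next ramp is free. The ramps and the ridges correspond to the two terms containing $Q$ in \eqref{2.balance}.

\subsection*{Transport along one segment}

We write $x=(\xi,y)\in\R\times\R^{d-1}$, $\tau=1+t$, and $\nu=(d-1)/2$. The symbol $|\cdot|_\infty$ denotes the maximum norm. In this subsection, $C$ depends only on $d$. The transverse profiles are
\begin{align*}
  G=\tau^{-\nu}e^{-|y|^2/(4\tau)}, \quad \psi_1=-\frac{\pa_tG}{\nu}, \quad
  \psi_2=\frac{\pa_t^2G}{\nu(\nu+1)}, \quad \psi^s=(1+s)\psi_2-\psi_1.
\end{align*}
They solve the heat equation in $y$, and for $l=1,2$ and $i=0,1,2$,
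\begin{align}
  & \psi_1(0,t)=\tau^{-\nu-1}, \quad \psi^s(0,t)=(s-t)\tau^{-\nu-2}, \label{3.axis} \\
  & |\na^i\psi_l(y,t)|\le C\tau^{-(d+1+i)/2}e^{-|y|^2/(8\tau)}. \label{3.psi}
\end{align}
Both $\psi_1$ and $\psi^s$ are smooth functions of $(|y|^2,s,t)$. By \eqref{3.axis}, their Laplacians are negative at $y=0$, $s=t=0$. By continuity, there is $t_*\in(0,1)$ such that, for $\psi\in\{\psi_1,\psi^s\}$, $s,t\in[0,t_*]$, and small $|y|$,
\begin{align}\label{3.conf}
  \na\psi(y,t)=-\kappa y\quad\mbox{with a scalar }\kappa\ge1/C.
\end{align}

Let $N$ be a large integer. We set
\begin{align*}
  &\mbox{case (i):} && M=N, && \theta=N^{-1/3}, && L=\sqrt N, \\
  &\mbox{case (ii):} && M=N^2, && \theta=N^{-2/3}, && L=N/k,\quad k=\lfloor N^{1/(p+1)}\rfloor.
\end{align*}
In both cases, $\sqrt N\le L=o(N)$ and $M=o(N^d)$. Given $V=(V_0,V_1,V_2)$ and $K\ge1$, we call $\alpha\in[-1,1]^2$ \emph{compatible} at $(x,t)$ if $\alpha_l=\operatorname{sign}V_l(x,t)$ whenever $|V_l(x,t)|\ge K$, $l=1,2$.

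\begin{lemma}\label{lem.tube}
There is $\rho\in(0,1)$ such that, for all large $N$, there exist a solution $V$ of the heat equation, with $V_1=V_2=0$ in case {\rm (ii)}, and a Lipschitz function $\gamma$ with $\gamma(0)=0$, $\gamma(t_*)=N$, and $0\le\gamma'\le3N/t_*$, having the following properties.
\begin{itemize}
\item[\rm (a)] Each component of $V$ has the form $f_1(\xi,t)\psi_1+f_2(\xi,t)\psi_2$. Here $f_l$ is the heat evolution of a smooth function supported in $[-2L,N+2L]$ with $C^2$ norm at most $CM$. Moreover, $\|V(0)\|_{L^1}+\|V(0)\|_{L^p}^p\le CN^d$.
\item[\rm (b)] Let $K\ge1$, $N\ge N_0(K)$, $0\le t\le t_*$, $-1\le\xi\le N$, $|y|_\infty\le\theta$, and let $\alpha$ be compatible. Then the $y$-component of $\na V_0+\alpha_1\na V_2-\alpha_2\na V_1$ equals $-\kappa y$ with $\kappa\theta^2\ge N^{1/6}/C$. If also $|\xi-\gamma(t)|\le\rho$, the $\xi$-component is at least $8N/t_*$.
\end{itemize}
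\end{lemma}

\begin{proof}
We give explicit factors $f_l$ and truncate them afterwards. That is, we multiply their initial values by a smooth cutoff with uniformly bounded derivatives, equal to one on $[-L,N+L]$ and supported in $[-2L,N+2L]$. The explicit factors grow at most polynomially in $\xi$ and $N$, and $L\ge\sqrt N$. On $[-1,N]\times[0,1]$, the truncation therefore changes $f_l$ and $\pa_\xi f_l$ by $O(e^{-N/C})$. So it suffices to verify (b), with some margin, before truncation. Below, $A$ is a large constant depending only on $d$.

{\em Case (i).} Take $\gamma(t)=Nt/t_*$, $\rho=1/2$, and
\begin{align*}
  V=AN\big(4,\,e^{-t}\cos\xi,\,e^{-t}\sin\xi\big)\psi_1(y,t).
\end{align*}
After truncation, $\|V(0)\|_{L^p}^p\le CN^{p+1}=CN^d$ and $\|V(0)\|_{L^1}\le CN^2$, which gives (a). The $y$-component in (b) is $AN(4+\alpha_1e^{-t}\sin\xi-\alpha_2e^{-t}\cos\xi)\na\psi_1$, so $\kappa\theta^2\ge N^{1/3}/C$ by \eqref{3.conf}. The $\xi$-component is
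\begin{align*}
  \alpha_1V_1+\alpha_2V_2\ge|V_1|+|V_2|-4K\ge ANe^{-1}\psi_1-4K\ge9N/t_*.
\end{align*}

{\em Case (ii).} Let $\delta=t_*/(3k)$, and put $\xi_i=iL$, $t_i=3i\delta$ for $i=0,\ldots,k$. We use the following solutions of the one-dimensional heat equation:
\begin{align*}
  & g(\zeta,t)=(4\pi\tau)^{-1/2}e^{-\zeta^2/(4\tau)}, \quad \tilde g(\zeta,t)=g(\zeta,t+1), \\
  & \beta=g+8\pa_\zeta^2g=\frac{\tau^2-4\tau+2\zeta^2}{\tau^2}g, \quad
  \Theta(\zeta,t)=\int_{-\infty}^\zeta\beta(\zeta',t)\dd\zeta'.
\end{align*}
For $0\le t\le1$, we have
\begin{align}\label{3.beta}
  \beta\le-1/C\quad\mbox{if }|\zeta|\le1, \qquad
  |\beta|\le C|\pa_\zeta\tilde g|\quad\mbox{if }|\zeta|\ge1.
\end{align}
Since $\beta$ has unit mass, $\Theta$ differs from the Heaviside function by a bounded function with Gaussian decay. Thus, for a sufficiently large constant $C_1$, the sawtooth
\begin{align*}
  P(\xi,t)=\xi+C_1L-L\sum_{i=0}^k\Theta(\xi-\xi_i,t)
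\end{align*}
satisfies $L\le P\le CL$ on $[-2L,N+2L]\times[0,1]$. With a constant $C_2>0$ to be chosen, we define
\begin{align*}
  V_0=AN\bigg(P(\xi,t)\psi_1(y,t)+C_2\frac L\delta\sum_{i=0}^k\tilde g(\xi-\xi_i,t)\psi^{t_i}(y,t)\bigg).
\end{align*}
Note that $L/\delta=3N/t_*$. After truncation, the $C^2$ bound in (a) holds, and by \eqref{1.pd},
\begin{align*}
  \|V_0(0)\|_{L^p}^p\le C\big((NL)^pN+kN^{2p}\big)\le CN^{2p+1/(p+1)}=CN^d.
\end{align*}
Similarly, $\|V_0(0)\|_{L^1}\le C(N^2L+kN^2)\le CN^3\le CN^d$. Since $P\ge L$ and $\tilde g>0$, property \eqref{3.conf} gives $\kappa\ge NL/C$. Hence $\kappa\theta^2\ge N^{3/2-4/3}/C=N^{1/6}/C$.

It remains to estimate the $\xi$-component. By \eqref{3.axis},
\begin{align*}
  \pa_\xi V_0(\xi,0,t)&=AN\tau^{-\nu-1}\bigg(1+L\sum_{i=0}^kF_i\bigg), \\
  F_i&=-\beta(\zeta,t)+C_2\frac{t_i-t}{\delta\tau}\pa_\zeta\tilde g(\zeta,t), \quad \zeta=\xi-\xi_i.
\end{align*}
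The second term in $F_i$ has the sign of $(t-t_i)\zeta$ and vanishes at $\zeta=0$. By \eqref{3.beta}, we can first choose $C_2$ large and then $\rho$ small such that
\begin{align}
  F_i\ge0 &\quad\mbox{if }|t-t_i|\ge\delta\mbox{ and }(t-t_i)\zeta\ge0, \label{3.F1} \\
  F_i\ge0 &\quad\mbox{if }|t-t_i|\le3\delta\mbox{ and }|\zeta|\le\rho. \label{3.F2}
\end{align}
Let $\gamma(t)=\xi_i$ for $|t-t_i|\le\delta$, and interpolate linearly in between. The slope is $L/\delta=3N/t_*$.

Suppose that $t\in[t_i,t_{i+1}]$ and $|\xi-\gamma(t)|\le\rho$. Either $|\xi-\xi_i|\le\rho$, or $\xi>\xi_i$ and $t\ge t_i+\delta$. Hence $F_i\ge0$ by \eqref{3.F2} or \eqref{3.F1}. In the same way, $F_{i+1}\ge0$. All other teeth are at distance at least $L-1$ and contribute $O(e^{-N/C})$. Thus $\pa_\xi V_0(\xi,0,t)\ge2^{-\nu-2}AN\ge10N/t_*$. Finally, the profiles are even in $y$, so
\begin{align*}
  |\pa_\xi V_0(\xi,y,t)-\pa_\xi V_0(\xi,0,t)|\le CN^2\theta^2=CN^{2/3}.
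\end{align*}
This proves (b).
\end{proof}

To keep the walker at the end of the tube while $V$ fades, we add a Gaussian trap. With a large constant $C_3$ and the first unit vector $\mathbf e$, let
\begin{align*}
  U=V+\big(C_3M\tau^{-d/2}e^{-|x-N\mathbf e|^2/(4\tau)},0,0\big).
\end{align*}
Define $T_N$ by $(1+T_N)^{d/2}=MN^{-1/4}$. In both cases, $T_N\to\infty$ and $(1+T_N)^{1/2}\le N^{7/12}$. Lemma \ref{lem.tube}(a) implies that $|\pa_\xi^if_l|\le CM\tau^{-i/2}$ for $i\le2$. Together with \eqref{3.psi}, this yields
\begin{align}
  & |\na^iV|\le CM\tau^{-(d+1+i)/2}, \quad |\na^iU|\le CM\tau^{-(d+i)/2}, \quad i=0,1,2, \label{3.U1} \\
  & \|U(0)\|_{L^1}+\|U(0)\|_{L^p}^p\le CN^d, \quad
  \int_{T_N}^\infty\|\na U\|_{L^\infty}\dd t\le CN^{5/6}. \label{3.U2}
\end{align}
The Gaussian tails and $L=o(N)$ also show that, for each fixed $a>0$ and large $N$,
\begin{align}\label{3.far}
  |\na U(x,t)|\le e^{-\sqrt N}\quad\mbox{if }t\le T_N\mbox{ and }\dist(x,[0,N\mathbf e])\ge aN.
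\end{align}

The noise enters the transport argument only through the condition
\begin{align}\label{3.mod}
  |w(t)-w(s)|\le(\log N)\big(|t-s|^{1/2}+N^{-2}\big)\quad\mbox{for }s,t\in[0,T_N].
\end{align}
If $w/\sigma$ is a Brownian motion, then \eqref{3.mod} holds with probability tending to one as $N\to\infty$. This follows from Gaussian tail bounds and a union bound over the pairs of points and the cells of a grid of mesh $N^{-5}$. Suppose that a scalar function is driven by a component of $\pm w$ and has drift at most $-\Lambda<0$ on a subinterval of $[0,T_N]$. By \eqref{3.mod}, its increment over that interval is at most
\begin{align}\label{3.bar}
  \frac{(\log N)^2}{4\Lambda}+\frac{\log N}{N^2}.
\end{align}

\begin{lemma}\label{lem.move}
Let $K\ge1$, $N\ge N_0(K)$, and $0\le s\le N^{-2}$. Let $w$ be continuous and satisfy \eqref{3.mod}, and let $x(t)$ solve
\begin{align*}
  \dd x=\big(\mu(\na U_0+\alpha_1\na U_2-\alpha_2\na U_1)(x,t)+e\big)\dd t+\dd w\quad\mbox{on }[s,T_N],
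\end{align*}
where $1/2\le\mu(t)\le1$, $|e(t)|\le K/N$, and $\alpha(t)$ is compatible at $(x(t),t)$. Suppose that $x(s)$ is within $N^{-2}$ of $0$ or of $N\mathbf e$. Then $x(t)$ stays within $CN^{7/12}$ of the segment $[0,N\mathbf e]$, and $|x(T_N)-N\mathbf e|\le CN^{7/12}$.
\end{lemma}

\begin{proof}
First, let $|x(s)|\le N^{-2}$. Then $|y|_\infty<\theta/2$ and $\gamma-\xi<\rho/2$ at time $s$. Let $t'$ be the first time at which $\xi=N-1$, $|y|_\infty=\theta$, or $\gamma-\xi=\rho$. Since $\gamma(t_*)=N$, we have $t'\le t_*$. On $[s,t']$, Lemma \ref{lem.tube}(b) applies. The trap adds a nonnegative $\xi$-component and increases $\kappa$.

If $\pm y_i(t')=\theta$, consider the last interval on which $\pm y_i$ rises from $\theta/2$ to $\theta$. There, its drift is at most $-\kappa\theta/4+K/N\le-N^{1/6}/(C\theta)$. By \eqref{3.bar}, the increment is $o(\theta)$, a contradiction. Likewise, the drift of $\gamma-\xi$ is at most $3N/t_*-4N/t_*+K/N\le-N/2$ while this function lies in $[\rho/2,\rho]$, so it cannot reach $\rho$. Hence $\xi(t')=N-1$ and $|x(t')-N\mathbf e|_\infty\le1$. If $x(s)$ is near $N\mathbf e$, the last inequality holds with $t'=s$.

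Next, suppose that $|x-N\mathbf e|_\infty$ reaches $3\sqrt\tau$ for the first time after $t'$ at $t''\le T_N$. Let $\zeta$ be the corresponding signed coordinate of $x-N\mathbf e$, and put $\tau''=1+t''$. Between the last time at which $\zeta=2\sqrt\tau$ and $t''$, the trap contributes at most
\begin{align*}
  -\tfrac12C_3e^{-9d/4}M\tau^{-(d+1)/2}
\end{align*}
to the drift of $\zeta$. By \eqref{3.U1}, the contribution of $V$ is at most $CM\tau^{-(d+1)/2}$, with $C$ independent of $C_3$. Moreover,
\begin{align*}
  M\tau^{-(d+1)/2}\ge N^{1/4}/\sqrt{\tau''}\ge N^{-1/3}\ge K/N.
\end{align*}
If $C_3$ is large, depending only on $d$, the total drift is at most $-N^{1/4}/\sqrt{\tau''}$. Then \eqref{3.bar} bounds the increment of $\zeta$ by $o(1)\sqrt{\tau''}$, whereas it is at least $\sqrt{\tau''}$. We conclude that $|x-N\mathbf e|_\infty<3\sqrt\tau\le3N^{7/12}$ on $[t',T_N]$.
\end{proof}

\subsection*{Superposition of the tubes}

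\begin{proof}[Proof of Theorem \ref{thm.non}]
{\em Step 1: The trees.} Consider all pairs $(z,Q)$, where $z\in S$ and $Q$ is a half-open dyadic cube of side at most one. Enumerate them by $\iota=1,2,\ldots$ such that $(z,Q)$ comes after $(z,Q')$ if $Q'$ is the parent of $Q$. For each pair in turn, we choose a new vertex in the interior of $Q$. We join it by a polygonal path to the vertex of $(z,Q')$, or to $z$ if $Q$ has side one.

Since $d/p>1$, the sum of the $(d/p)$-th powers of the edge lengths tends to zero under uniform subdivision of a segment. After a fine subdivision and a small perturbation of the new vertices, the $\iota$-th path has the following properties, for a given $\eps'>0$:
\begin{itemize}
\item its length is at most twice the distance between its ends;
\item its edge lengths $r$ satisfy $r\le2^{-\iota}$ and $\sum r^{d/p}\le\eps'2^{-\iota}$;
\item no new vertex equals an earlier vertex or lies on a line through two earlier vertices.
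\end{itemize}
Here the points of $S$ come first, and each path is listed starting from its old end. Let $x_1,x_2,\ldots$ be the new vertices in this order, and set $S_j=S\cup\{x_1,\ldots,x_{j-1}\}$. The vertex $x_j$ is joined to its predecessor $z_j\in S_j$ by an edge $E_j$ of length $r_j$. We have $E_j\cap S_j=\{z_j\}$ and $\sum_jr_j^{d/p}\le\eps'$. Let $\pi_j:S_{j+1}\to S_j$ map $x_j$ to $z_j$ and fix all other points.

For $x^0\in\R^d$ and $z\in S$, the paths of the pairs $(z,Q)$ with $x^0\in Q$ form a chain of finite length, which starts at $z$ and converges to $x^0$. Let $\bar x_j$ be its last vertex in $S_j$. Then
\begin{align}\label{3.chain}
  \bar x_1=z, \quad \pi_j(\bar x_{j+1})=\bar x_j, \quad \bar x_j\to x^0, \quad
  \sum_{j:\,\bar x_{j+1}\in\{x_j,z_j\}}r_j<\infty.
\end{align}
Indeed, each edge in the last sum belongs to the chain or is the first edge of another path.

{\em Step 2: The datum.} Let $O_j$ be a rotation taking $z_j-x_j$ to $r_j\mathbf e$. With $U$ constructed for $N=N_j$, we set
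\begin{align*}
  u^j(x,t)=U\bigg(\frac{O_j(x-x_j)}{\ell_j},\frac{t}{\ell_j^2}\bigg), \quad
  \ell_j=\frac{r_j}{N_j}, \quad u=\sum_{j\ge1}u^j.
\end{align*}
By \eqref{3.U2}, $\|u^j(0)\|_{L^1}+\|u^j(0)\|_{L^p}\le Cr_j^{d/p}$, however large $N_j$ is. Thus $u$ solves the heat equation, and $c^0$ satisfies the required bound if $\eps'$ is small.

We choose tolerances $\delta_j>0$, times $s_j>0$, and the integers $N_j$ inductively. Conditions involving the index $j-1$ are omitted for $j=1$. Put $K_j=3+\sum_{i<j}\sup_t\|u^i(t)\|_{C^2}$. Let $\Lambda_j$ be a spatial Lipschitz constant for the drift in \eqref{3.X} that is valid for all fields of $C^2$ norm at most $K_j$. First, choose
\begin{align*}
  \delta_j\le\min\Big\{\eps,\ 2^{-j}e^{-\Lambda_jT},\ \tfrac12\dist(E_j,S_j\setminus\{z_j\}),\
  \tfrac15\delta_{j-1},\ \ell_{j-1}N_{j-1}^{-2}\Big\}.
\end{align*}
Second, choose
\begin{align*}
  s_j\le\min\Big\{\eps,\ T,\ \frac{\log2}{\lambda},\ K_j^{-2},\ \frac{\delta_j}{15K_j},\
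  \ell_{j-1}^2N_{j-1}^{-2}\Big\}
\end{align*}
so small that $\sigma W$ oscillates by at most $\delta_j/5$ on $[0,s_j]$, except with probability $\eps2^{-j-1}$. Third, write $s_j'=\ell_j^2T_{N_j}$ and choose $N_j\ge N_0(3K_j)$ so large that
\begin{align}
  & \ell_j^2+s_j'\le s_j, \quad C\ell_jN_j^{7/12}\le\frac{\delta_j}{5}, \quad
  \sup_{t\ge s_j}\|u^j(t)\|_{C^2}\le2^{-j}, \label{3.N1} \\
  & \int_0^{s_j'}\sup_{\dist(x,E_j)\ge\delta_j}|\na u^j|\dd t
  +\int_{s_j'}^\infty\|\na u^j\|_{L^\infty}\dd t\le\frac{\delta_j}{15}, \label{3.N2}
\end{align}
where $C$ is the constant of Lemma \ref{lem.move}. We also require that $w(t)=\sigma O_jW(\ell_j^2t)/\ell_j$ satisfies \eqref{3.mod}, except with probability $\eps2^{-j-1}$.

These choices are possible. We have $1+T_N\le N^{7/6}$, and \eqref{3.U1} gives $|\na^iu^j|\le CM\ell_j^ds_j^{-(d+i)/2}$ for $t\ge s_j$, which tends to zero as $N_j\to\infty$. Condition \eqref{3.N2} follows from \eqref{3.U2} and \eqref{3.far}.

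Let $\Omega_j$ be the event on which both conditions on $W$ hold, so that $\Prob(\Omega_j^c)\le\eps2^{-j}$. The times $s_j$ decrease to zero, and \eqref{3.N1} implies that
\begin{align}\label{3.rest}
  \|(u-u^j)(t)\|_{C^2}\le K_j-2\quad\mbox{for }t\ge s_{j+1}, \qquad
  \|u(t)\|_{C^2}\le K_j\quad\mbox{for }t\ge s_j.
\end{align}

{\em Step 3: One stage.} Let $X$ solve \eqref{3.X} on $[s_{j+1},s_j]$ with $|X(s_{j+1})-\bar x|\le\delta_{j+1}$ for some $\bar x\in S_{j+1}$. We claim that, on $\Omega_j$,
\begin{align}\label{3.stage}
  |X(s_j)-\pi_j(\bar x)|\le\delta_j, \qquad
  \sup_{[s_{j+1},s_j]}|X-\pi_j(\bar x)|\le r_j+\delta_j.
\end{align}
By \eqref{3.rest}, the terms of the drift containing $\na(u-u^j)$ are bounded by $3K_j$. Together with the noise, they displace the walker by at most $2\delta_j/5$ on any subinterval.

Let $\bar x\in\{x_j,z_j\}$. If $|u_l^j|\ge K_j$, then $\chi(\mu u_l)=\operatorname{sign}u_l^j$, by \eqref{3.rest} and $\mu\ge1/2$. Thus the rescaled path $O_j(X(\ell_j^2t)-x_j)/\ell_j$ satisfies the assumptions of Lemma \ref{lem.move} with $K=3K_j$. Up to time $s_j'$, the walker stays within $\delta_j/5$ of $E_j$, and $|X(s_j')-z_j|\le\delta_j/5$. By \eqref{3.N2}, it moves by at most $3\delta_j/5$ during $[s_j',s_j]$.

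Now let $\bar x\notin\{x_j,z_j\}$. As long as $|X-\bar x|\le\delta_j$, the distance from $X$ to $E_j$ is at least $\delta_j$. By \eqref{3.N2}, we then have $|X-\bar x|\le\delta_{j+1}+3\delta_j/5<\delta_j$. So the walker never leaves this ball, and \eqref{3.stage} is proved. In this second situation, the integral of the absolute value of the drift over the stage is at most $\delta_j$.

{\em Step 4: Strong solutions.} Fix $x^0$ and $z$. Let $X^i$ be the pathwise solution of \eqref{3.X} on $[s_i,T]$ with $X^i(s_i)=\bar x_i$. By the Borel--Cantelli lemma, almost surely there is $J$ such that $\Omega_j$ occurs for all $j\ge J$. For $i\ge j\ge J$, relations \eqref{3.chain} and \eqref{3.stage} give $|X^i(s_j)-\bar x_j|\le\delta_j$. By \eqref{3.rest} and Gronwall's lemma,
\begin{align*}
  \sup_{[s_j,T]}|X^i-X^{i'}|\le2\delta_je^{\Lambda_jT}\le2^{1-j}\quad\mbox{for }i,i'\ge j\ge J.
\end{align*}
Hence $X^i$ converges almost surely, locally uniformly on $(0,T]$. The limit $X$ is adapted to $W$, solves \eqref{3.X} on $(0,T]$, and satisfies \eqref{3.stage} with $\bar x=\bar x_{j+1}$ for $j\ge J$. In particular, $X(t)\to x^0$ as $t\to0$. With probability at least $1-\eps$, we may take $J=1$, and then $|X(s_1)-z|\le\eps$. We set $t_0=s_1$.

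{\em Step 5: Integrability of the drift.} We have $\sum_j\delta_j<\infty$ and $3K_js_j\le\delta_j$. In view of Step 3 and the last property in \eqref{3.chain}, it suffices to show that
\begin{align}\label{3.var}
  \E\int_{s_{j+1}}^{s_j}|\na u^j(X(t),t)|\dd t\le Cr_j
\end{align}
with $C$ depending only on $d$ and $\sigma$. In the rescaled variables, this means that $\E\int|\na U|\dd t\le CN_j$ along the path. In case (i), it follows directly from \eqref{3.U1}, since $M=N_j$ and $d\ge2$.

In case (ii), the rescaled drift is $\mu\na U_0+e$, where $|e|\sqrt\tau\le3K_j(\ell_j^2+s_j)^{1/2}\le3\sqrt2$. Let $I_l$ be the part of the rescaled time interval on which $2^l\le\tau\le2^{l+1}$, $l\ge0$. It\^o's formula for $U_0$ and \eqref{3.U1} give
\begin{align*}
  \frac12\E\int_{I_l}|\na U_0|^2\dd t
  &\le2\sup_{I_l}\|U_0\|_{L^\infty}
  +C\int_{I_l}\big(\|\na^2U_0\|_{L^\infty}+\tau^{-1/2}\|\na U_0\|_{L^\infty}\big)\dd t \\
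  &\le CN_j^22^{-ld/2}.
\end{align*}
By the Cauchy--Schwarz inequality, $\E\int_{I_l}|\na U_0|\dd t\le CN_j2^{l(2-d)/4}$. These bounds are summable because $d\ge3$. This proves \eqref{3.var} and the theorem.
\end{proof}

The points $\bar x_j$ depend measurably on $x^0$, and the events $\Omega_j$ do not depend on it. The construction therefore works for every $\mathcal F_0$-measurable starting point, including those with a smooth density.

In case (ii), uniqueness in law also fails for arbitrary emission rates and mollifiers satisfying (A3) and (A4). Indeed, by \eqref{2.v}, emission adds a bounded nonanticipating term to the drift. Girsanov's theorem turns each of our solutions into a weak solution of the full system, with a density bounded in $L^2$ independently of $\eps$. Under the new measure, the probability of $|X(t_0)-z|>\eps$ is at most $C\sqrt\eps$.

\section{Discussion of the exceptional starting points}\label{sec.null}

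Theorem \ref{thm.ex} excludes a null set of starting points. Such an exclusion is necessary for every finite $p$. The example below realizes the Peano-type mechanism of \cite{GaGe25} with a drift generated by the heat equation.

\begin{proposition}\label{prop.null}
Let $d\ge1$, $1\le p<\infty$, $m=n=1$, $a_{11}=0$, $b_{11}=-1$, $D_1=1$, and $\sigma_1,\lambda_1,T>0$. There is a nonnegative $c^0\in L^1(\R^d)\cap L^p(\R^d)$ for which \eqref{1.X}--\eqref{1.ic} with $X^0=0$ has two weak solutions with integrable drift and different laws.
\end{proposition}

By the Yamada--Watanabe theorem, pathwise uniqueness fails as well. For $p=2$, all hypotheses of \cite[Theorem 1]{GeJu25} are satisfied.

\begin{proof}
Let $\alpha=1/(2p)$ and $c^0=(|\xi|^{-\alpha}-1)^+G(y,0)$, where $G=1$ if $d=1$. Then $c=e^{-\lambda_1t}f(\xi,t)G(y,t)$, where $f$ is the heat evolution of the first factor. The drift $-\na c$ is bounded by the integrable function $Ct^{-(1+\alpha)/2}$. If $\Phi$ is the one-dimensional heat kernel, the layer-cake formula gives
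\begin{align}\label{4.f}
  -\pa_\xi f(\xi,t)=\int_0^1\alpha\zeta^{-1-\alpha}\big(\Phi(\xi-\zeta,t)-\Phi(\xi+\zeta,t)\big)\dd\zeta
  \ge\frac{\xi^{-1-\alpha}}{C}
\end{align}
for $2\sqrt t\le\xi\le1$. For the inequality, we restrict the nonnegative integrand to $[\xi-\sqrt t,\xi]$.

Fix $1/(2+\alpha)<\beta<1/2$. For small $t_0$, the event that $\sigma_1|W(t)|\le t^\beta/4$ for all $t\le t_0$ has probability at least $3/4$. Start the walker at time $s\in(0,t_0)$ from $(2s^\beta,0)$. On this event, $|y|\le1$ up to time $t_0$, provided that $t_0$ is small. Since $\beta(1+\alpha)>1-\beta$, we can decrease $t_0$, independently of $s$, so that by \eqref{4.f} the drift of $\xi$ is at least $2\beta t^{\beta-1}$ whenever $t^\beta\le\xi\le2t^\beta$.

Suppose that $\xi(t)=t^\beta$ for the first time at some $t\le t_0$. Let $t'<t$ be the last earlier time with $\xi(t')=2(t')^\beta$. Integration over $[t',t]$ gives $\xi(t)\ge2t^\beta-t^\beta/2$, a contradiction. Hence $\Prob(\xi(t_0)\ge t_0^\beta)\ge3/4$.

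Extend these processes to $[0,s]$ as constants. By the integrable bound on the drift, their laws are tight as $s\to0$. Since the drift is continuous for $t>0$, every limit point is a weak solution starting from the origin, and it satisfies $\Prob(\xi(t_0)\ge t_0^\beta)\ge3/4$. Its image under $\xi\mapsto-\xi$ is a weak solution with a different law.
\end{proof}

\end{document}
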